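# Distribution-free testing of independence among high-dimensional samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests of independence among $n$ unordered $p$-dimensional samples have relied on a model for the population, usually the matrix-variate normal. We study the hypothesis that the samples are i.i.d. from an *arbitrary* distribution. We prove a finite-sample inequality which forces the degrees of any sparse similarity graph on an i.i.d. sample to be nearly mixed Poisson. It gives a tuning-free test whose level holds for every population. We then find, with exact constants and for all $p\ge cn$, two detection boundaries for distribution-free tests. If the rows of the correlation matrix $\Psi$ among samples lie in an $\ell_\tau$ ball, the critical value of $\|\Psi-I\|_F^2/n$ is an explicit multiple of $(\log n)^{1-2/\tau}$. If each sample has at most $s$ correlated partners, then $n^{s/(s+1)+o(1)}$ correlated pairs are needed, and above this number we determine the critical size of the correlations on the scale $\sqrt{\log n/p}$. The same test attains both boundaries without knowing any of the parameters.

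## 1. Introduction

Most methods of high-dimensional statistics start from the premise that the samples $X_1,\dots,X_n\in\mathbb R^p$ are independent and identically distributed. In genomic data this can fail through unrecorded relatedness, shared batches or repeated specimens, and the order of the samples gives no hint of which ones are related. It is therefore desirable to check the premise from the data matrix $\mathbf X=(X_1,\dots,X_n)$. The bootstrap and cross-validation, for example, use no model for the population. The hypothesis behind them is

$$H_0:\quad X_1,\dots,X_n\ \text{are i.i.d. from some distribution } P \text{ on }\mathbb R^p. \tag{1.1}$$

Chen and Liu (2018) studied a narrower hypothesis. They assume

$$\mathbf X=\mu\mathbf 1'+\Sigma^{1/2}\mathbf Z\Psi^{1/2}, \tag{1.2}$$

where $\mathbf Z$ has independent standard normal entries and $\Psi=(\psi_{ij})$ is an $n\times n$ correlation matrix, and they test $\Psi=I$. Two quantities govern their theory:

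$$A_p=\frac{p\|\Sigma\|_F^2}{(\operatorname{tr}\Sigma)^2},\qquad B_n=\frac{\|\Psi\|_F^2}{n}.$$

For sparse $\Psi$, their test detects one correlation of size $\delta\sqrt{A_p\log n/p}$ if $\delta>2$, and the constant 2 is optimal when $\Sigma=I$. The quantity $B_n$ measures the harm done by dependence: it is the factor by which the variance of a sample correlation between two variables is inflated. They leave non-normal populations open. The earlier work of Efron (2009), Muralidharan (2010), Pan, Gao and Yang (2014) and Hoff (2016) also assumes a normal, elliptical or linear model.

It is not obvious that (1.1) can be tested at all without an ordering. Samples that share random effects may be i.i.d. given those effects. However, i.i.d. sampling cannot control multiplicities: a population that produces many similar pairs must also produce samples with several similar partners. Hutter (2022) used this idea for *exact ties* in discrete data, where the counts behave like Poisson mixtures. He points out that his tests have no power against continuous distributions, and he studies their power only by simulation. Mixed Poisson degrees are also familiar as limits for random graphs with a fixed kernel (Bollobás, Janson and Riordan, 2007). A test of (1.1) needs a finite-sample bound that is uniform over all populations, for a similarity relation that need not be transitive.

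In this paper we prove such a bound and develop the minimax theory of (1.1) against the alternatives (1.2). The main results are as follows.

1. We construct a tuning-free test whose level is at most $\alpha$ for every $n\ge8$, every $p$ and every $P$ (Theorems 2.1 and 2.2).
2. Under the row condition $\sum_{j\ne i}|\psi_{ij}|^\tau\le R$, $\tau<2$, which Chen and Liu also impose, the detection boundary is
$$B_n-1=c_\tau R^{2/\tau}(\log n)^{1-2/\tau}$$
with an explicit constant $c_\tau$ (Theorems 2.4 and 2.5). In particular, any such dependence that inflates variances by a fixed factor can be detected with no model for the population.
3. Suppose each sample has at most $s$ partners and $n^\beta$ pairs have correlation $\delta\sqrt{A_p\log n/p}$. Nothing can be detected if $\beta<s/(s+1)$. For $s/(s+1)<\beta<1$ we find the exact critical $\delta$ (Theorems 3.1 and 3.2). At this boundary almost all of the correlated pairs are hidden in the noise.

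The power results need neither sparsity of $\Sigma$ nor an upper bound on $p$, and $A_p$ is never estimated. The lower bounds apply to all tests that are valid under (1.1). To our knowledge these are the first detection boundaries for (1.1) against correlated samples.

We use the following notation. Let $\mathbb N=\{0,1,\dots\}$, $[n]=\{1,\dots,n\}$ and $(d)_k=d(d-1)\cdots(d-k+1)$. Total variation distance is written TV, and $\|\cdot\|$ is the operator norm. A graph is identified with its adjacency matrix. The constants $C,c$ do not depend on $n$ or $p$ and may change from line to line. Limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one.

Section 2 constructs the test, controls its level and gives the boundary for $B_n$. Section 3 treats rare and weak correlations. Section 4 is a discussion, and the proofs are in the Appendix.

## 2. Distribution-free sample independence test

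### 2.1. Construction of the test statistic

Let $h(x,y)$ be a symmetric measurable function with values in $\{0,1,\dots,J\}$. Samples $i\ne j$ are *linked at level $k$* if $h(X_i,X_j)=k\ge1$. The *profile* $d_i\in\mathbb N^J$ counts the links of sample $i$ at each level, and $|d_i|$ is their total number.

Fix $0<\gamma<1$. Choose $i$ uniformly and delete each of its links independently with probability $\gamma$. Let $\hat Q$ be the law of the resulting profile, given the data.

Let $\mathcal M_J$ be the set of all mixtures of products of $J$ Poisson distributions. For a finitely supported law $Q$ on $\mathbb N^J$, put

$$D(Q)=\inf_{M\in\mathcal M_J}\sum_d Q(d)\log\frac{Q(d)}{M(d)}.$$

We apply these definitions to estimated correlations. Let $\gamma=(\log n)^{-1/2}$. Hold out a uniformly random set $H$ of $n_0=\lceil\gamma n\rceil$ samples, with sample mean $\bar X_H$ and unbiased sample covariance $\hat\Sigma_H$. For the remaining $n_1=n-n_0$ samples put

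$$T_{ij}=\frac{(X_i-\bar X_H)'(X_j-\bar X_H)}{\operatorname{tr}\hat\Sigma_H}-\frac1{n_0},$$

with $T_{ij}=0$ if the denominator vanishes. This is a hold-out version of the bias-corrected statistic of Chen and Liu.

Let $\mathcal U=\{k/n,\ k/(n\sqrt p):k\in[n^2]\}$. For $u\in\mathcal U$ and $J\in[n]$, give the pair $(i,j)$ the level

$$\#\{0\le k<J:\ |T_{ij}|\ge ue^{k\gamma}\}.$$

Compute $\hat Q$ and $L=\max(1,\max_i|d_i|)$ from the $n_1$ remaining samples. Both depend on $(u,J)$. The test statistic is

$$\hat T_{n,p}=\max_{u\in\mathcal U,\ J\in[n]}\Big\{\frac{\gamma n_1D(\hat Q)}{L}-\big((L+1)^J+6\big)\log(n+1)\Big\}.$$

Let $\Phi_\alpha$ be the test that rejects when $\hat T_{n,p}\ge\log(1/\alpha)$.

### 2.2. Type I error rate control

The following inequality holds on any measurable sample space.

**Theorem 2.1.** *Let $X_1,\dots,X_n$ be i.i.d. Let $h$ be any function as above, let $0<\gamma<1$, and let $L\ge1$ be an integer. For every law $Q$ on $\{d\in\mathbb N^J:|d|\le L\}$,*
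$$\mathbb P(\hat Q=Q)\le e\sqrt n\,\exp\{-\gamma nD(Q)/L\}.$$

For example, take $J=L=1$ and $\gamma=1/2$. If the links form $m$ disjoint pairs, then $\hat Q$ is Bernoulli with mean $y=m/n$, and $D(\hat Q)=y+(1-y)\log(1-y)\ge y^2/2$. Such an outcome has probability at most $e\sqrt n\,e^{-m^2/(4n)}$. The exact value of $D$ shows that 100 i.i.d. samples split into 50 isolated similar pairs with probability below $0.013$, whatever the population and the fixed rule of similarity.

**Theorem 2.2.** *Under (1.1), $\mathbb P(\hat T_{n,p}\ge t)\le e^{-t}$ for all $n\ge8$, $p\ge1$ and $t\in\mathbb R$.*

Let $\mathcal T_\alpha$ be the set of all tests, possibly randomized, whose level is at most $\alpha$ under every $P$. By Theorem 2.2, $\Phi_\alpha\in\mathcal T_\alpha$. We fix $0<\alpha<1$ from now on.

### 2.3. Optimality of statistical power

Write $\mathbb P_\Psi$ for probability under (1.2). We assume the following conditions throughout.

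**(C1)** The eigenvalues of $\Sigma$ lie in $[c^{-1},c]$ for some constant $c$.

**(C2)** $p\ge cn$ for some constant $c>0$.

A class $\mathcal F=\mathcal F_{n,p}$ of correlation matrices is *detected by $\Phi_\alpha$* if $\inf_{\Psi\in\mathcal F}\mathbb P_\Psi(\Phi_\alpha=1)\to1$, uniformly in $\mu$ and $\Sigma$. It is *undetectable* if

$$\limsup_{n\to\infty}\ \sup_{\Phi\in\mathcal T_\alpha}\ \inf_{\Psi\in\mathcal F}\mathbb P_\Psi(\Phi=1)\le\alpha,$$

even when $\mathbf Z$ is normal and the $\mu,\Sigma$ of the alternative are known. In the positive results of this section, the entries of $\mathbf Z$ may be any independent, uniformly sub-Gaussian variables with mean 0 and variance 1.

We first show that the mixed Poisson family is exactly the right benchmark. Let $Q_\Psi$ be the empirical law of the numbers $\#\{j\ne i:\psi_{ij}\ne0\}$, $i\in[n]$. For a law $Q$ on $\mathbb N$, let $\mathcal D(Q,\varepsilon)$ consist of all $\Psi$ with at most $n^{1/4}$ nonzero entries per row, all of absolute value at least $n^{-1/4}$, and with $\mathrm{TV}(Q_\Psi,Q)\le\varepsilon$.

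**Proposition 2.3.** *Let $\varepsilon^*=\inf_{M\in\mathcal M_1}\mathrm{TV}(Q,M)$. The class $\mathcal D(Q,\varepsilon)$ is detected by $\Phi_\alpha$ if $\varepsilon<\varepsilon^*$, and is undetectable if $\varepsilon>\varepsilon^*$.*

Next we allow correlations of all sizes. For $0<\tau<2$ and $R,b>0$, let

$$\mathcal F_\tau(R,b)=\Big\{\Psi:\ \max_i\sum_{j\ne i}|\psi_{ij}|^\tau\le R,\quad B_n-1\ge b(\log n)^{1-2/\tau}\Big\}.$$

With $a=2/\tau$, define

$$c_\tau=\frac{(a-1)^{a-1}}{a^a}\ \max_{u>0}\frac{u^a}{e^u-1}.$$

For instance, $c_1\approx0.162$.

**Theorem 2.4.** *If $b>c_\tau R^{2/\tau}$, then $\mathcal F_\tau(R,b)$ is detected by $\Phi_\alpha$.*

**Theorem 2.5.** *If $b<c_\tau R^{2/\tau}$, then $\mathcal F_\tau(R,b)$ is undetectable. This holds for every $\Sigma$ and every sequence $p=p_n$.*

The boundary tends to zero. Hence $\Phi_\alpha$ detects every sequence that satisfies the row condition and has $\liminf B_n>1$. This includes the autoregressive, banded and block matrices in the simulations of Chen and Liu, with the samples in unknown order. Theorem 2.5 shows that measuring more variables cannot improve the logarithmic rate, or even its constant.

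## 3. Detection of rare and weak correlations

In this section $\mathbf Z$ is normal. Fix an integer $s\ge1$, $0<\beta<1$ and $\delta>0$. Let $\mathcal S(s,\beta,\delta)$ consist of the correlation matrices such that

- each row has at most $s$ nonzero off-diagonal entries, all of absolute value at most $(\log n)/\sqrt p$;
- at least $n^\beta$ pairs $i<j$ have $|\psi_{ij}|\ge\delta\sqrt{A_p\log n/p}$.

Put $\theta=s/(s+1)$ and define $\delta_s(\beta)$ by

$$\frac{\delta_s(\beta)^2}{2}=\sup_{0<v\le1}\Big(\frac{2-\theta}{1+v}-\frac{\beta-\theta}{v}\Big). \tag{3.1}$$

Carrying out the maximization gives

$$\delta_s(\beta)=\begin{cases}\infty,&\beta<\theta,\\[2pt] \sqrt{5/2-2\beta},& s=1\text{ and }\beta>7/8,\\[2pt] \sqrt{2(2-\theta)}-\sqrt{2(\beta-\theta)},&\text{otherwise.}\end{cases}$$

**Theorem 3.1.** *If $\theta<\beta<1$ and $\delta>\delta_s(\beta)$, then $\mathcal S(s,\beta,\delta)$ is detected by $\Phi_\alpha$.*

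**Theorem 3.2.** *Let $\Sigma=I$. If $0<\beta<1$ and $\delta<\delta_s(\beta)$, then $\mathcal S(s,\beta,\delta)$ is undetectable.*

Thus $\delta_s(\beta)$ is the minimax constant over the matrices $\Sigma$ allowed by (C1), in the whole range $p\ge cn$.

Setting $\theta=0$ in (3.1) gives the boundary of Ingster (1997) and Donoho and Jin (2004) for $\binom n2$ normal means. Setting also $\beta=0$ gives the constant 2 of Chen and Liu. In this formula, giving up the model for the population replaces 0 by $s/(s+1)$.

Theorem 3.2 also shows that any test which is uniformly consistent against $\mathcal S(1,\beta,\delta)$ for some $\beta<1/2$ has worst-case size tending to one under (1.1). This applies to the test of Chen and Liu. No recalibration can make it distribution-free while keeping that power.

The two finite branches have simple interpretations. In the last branch, one thresholds so that noise creates about $n^\theta$ links. If the signal creates many more, an i.i.d. sample would show many more samples with $s+1$ links than the alternative does. When $s=1$ and $\beta>7/8$, noise dominates at the best threshold, and the signal appears as underdispersion of the degrees. This second mechanism also detects a matching planted in an Erdős–Rényi graph (Wee and Mao, 2025; Addario-Berry et al., 2026), where the null is a single known law.

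## 4. Discussion

Independence among unordered high-dimensional samples can be tested without a model for the population. For the classes studied here, the optimal test only needs to compare numbers of similar partners with Poisson mixtures. The hardest populations consist of many small latent groups, which may overlap.

There are some limitations. The penalty in $\hat T_{n,p}$ comes from a crude union bound, so the test is conservative at moderate $n$, and we have not studied it numerically. The upper bound on the entries in $\mathcal S(s,\beta,\delta)$ is used in the proof of Theorem 3.1, and we have not removed it. For a fixed $\Sigma\ne I$, multiplying the data by $\Sigma^{1/2}$ gives Theorem 3.2 with $A_p$ replaced by 1. A factor $\sqrt{A_p}$ therefore remains between the two bounds at such a $\Sigma$, as it does in Chen and Liu (2018).

# Appendix

## A. Proof of the results in Section 2

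### A.1. Proof of Theorem 2.1

We use the inequality of Finner (1992). If $f_1,\dots,f_m\ge0$ are functions of finitely many independent variables, and each variable enters at most $L$ of the functions, then
$$\mathbb E\prod_i f_i^{1/L}\le\prod_i(\mathbb Ef_i)^{1/L}.$$

Let $S$ be the support of $Q$. The closure of the set of restrictions of members of $\mathcal M_J$ to $S$ is compact and convex. Let $M^*$ maximize $\sum_{d\in S}Q(d)\log M(d)$ over this closure. Put $w=Q/M^*$ on $S$ and $w=0$ elsewhere. The first-order condition at $M^*$, as in Lindsay (1983), gives

$$\sum_d M(d)w(d)\le1\quad\text{for all } M\in\mathcal M_J,\qquad \sum_{d\in S}Q(d)\log w(d)=D(Q).$$

Call each index a *center* independently with probability $\gamma$, and a *leaf* otherwise. For a center $i$, let $\tilde d_i$ count only its links to leaves. Put

$$V=I\{\hat Q=Q\}\prod_{i\text{ center}}w(\tilde d_i)^{1/L}.$$

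Given the data and that $i$ is a center, $\tilde d_i$ is the thinned profile of $i$. Jensen's inequality therefore gives

$$\mathbb E(V\mid X_1,\dots,X_n)\ge I\{\hat Q=Q\}\exp\{\gamma nD(Q)/L\}.$$

It remains to show that $\mathbb EV\le e\sqrt n$. Condition on the set of centers and on their values. Let $\mathcal Y$ be the set of points linked to at most $L$ centers. On $\{\hat Q=Q\}$ every $|d_i|\le L$, so every leaf lies in $\mathcal Y$. Hence $V\le V'$, where $V'$ is the same product without the indicator, computed from the leaves in $\mathcal Y$ only.

The $m\le n$ leaves are i.i.d. from $P$, and $\mathbb P(\mathrm{Poisson}(m)=m)\ge1/(e\sqrt n)$. So $\mathbb EV'$ is at most $e\sqrt n$ times its value when the leaves form a Poisson process of intensity $mP$. Hutter (2022) uses the same comparison.

Partition $\mathcal Y$ according to the vector $(h(X_i,y))_{i\text{ center}}$. Under the Poisson process the cell counts are independent, and each enters at most $L$ factors. The profile of each center has a product Poisson law, so $w$ of that profile has mean at most one. Finner's inequality bounds the Poisson expectation of $V'$ by one. ∎

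### A.2. Proof of Theorem 2.2

Condition on $H$ and on the held-out samples. For each $(u,J)$, the level is then a fixed symmetric function of two of the remaining i.i.d. samples. For a given $L$, at most $(n+1)^{(L+1)^J}$ values of $\hat Q$ are possible. By Theorem 2.1, each value that makes the expression in braces at least $t$ has probability at most $e\sqrt n\,e^{-t}(n+1)^{-(L+1)^J-6}$. Summing over $\hat Q,L,J$ and $u$ gives at most $2en^{4.5}(n+1)^{-6}e^{-t}\le e^{-t}$. ∎

### A.3. Tools for the power analysis

To prove uniform statements we take an arbitrary sequence of admissible parameters. We write $\eta$ for a deterministic sequence of the form $n^{-1/2+o(1)}$, which may change from line to line.

Kullback–Leibler divergence dominates squared Hellinger distance. So if $\Phi_\alpha$ accepts, then for each $(u,J)$ some $M\in\mathcal M_J$ satisfies

$$\sum_d\Big(\sqrt{\hat Q(d)}-\sqrt{M(d)}\Big)^2\le\frac{C(L+1)^{J+1}(\log n)^2}{n}. \tag{A.1}$$

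Let $U=(\mathbf X-\mu\mathbf 1')'(\mathbf X-\mu\mathbf 1')/\operatorname{tr}\Sigma$. The next two lemmas are proved in Appendix C.

**Lemma A.1.** *The following hold w.h.p., simultaneously for all $i\ne j$ outside $H$.*

*(i) If $\max_i\sum_j\psi_{ij}^2\le n^{1/4}$, then $|T_{ij}-\psi_{ij}|\le n^{-1/3}$.*

*(ii) If $\Psi\in\mathcal S(s,\beta,\delta)$, then $\sqrt p\,|T_{ij}-U_{ij}|\le\eta$.*

**Lemma A.2.** *Let $S$ be the sum of the points of a Poisson process with finite intensity $\nu$ on $(0,R]$, and let $a=2/\tau$. If $\mathbb P(S>R)\le e^{-x}$, then*
$$\int y^a\,\nu(dy)\le(c_\tau+o(1))R^ax^{1-a}$$
*as $x\to\infty$, uniformly in $\nu$.*

The lower bounds of Section 2 use a *group model*. Let $g_1,\dots,g_n$ be i.i.d. labels from a finite set. Let the vectors $F_g$ and $W_i$ be independent $N(0,\Sigma)$, and put
$$X_i=\mu+\sqrt\rho\,F_{g_i}+\sqrt{1-\rho}\,W_i.$$
Given the $F_g$, the samples are i.i.d. Given the labels, they follow (1.2) with $\psi_{ij}=\rho I\{g_i=g_j\}$ for $i\ne j$. Any test in $\mathcal T_\alpha$ thus has average power at most $\alpha$. Consequently, a class that contains this random $\Psi$ w.h.p. is undetectable.

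### A.4. Proof of Proposition 2.3

Let $\varepsilon<\varepsilon^*$. Take $J=1$ and $u\sim n^{-1/4}/2$. By Lemma A.1(i), the links are w.h.p. exactly the retained pairs with $\psi_{ij}\ne0$. Then $L\le n^{1/4}$, and by (A.1) acceptance forces $\hat Q$ to lie within $o(1)$ of $\mathcal M_1$ in TV.

A sample with $d$ partners is retained, and keeps all its links through hold-out and thinning, with probability $1-O((d+1)\gamma)$. Hence $\hat Q(d)\ge Q_\Psi(d)-o_{\mathbb P}(1)$ for each fixed $d$. It follows that $\mathrm{TV}(\hat Q,Q)=\sum_d(Q(d)-\hat Q(d))_+\le\varepsilon+o_{\mathbb P}(1)$. So the test rejects w.h.p.

Let $\varepsilon>\varepsilon^*$. Choose a finite mixture $M=\sum_kw_k\,\mathrm{Poisson}(\ell_k)$, with all $\ell_k>0$, such that $\mathrm{TV}(M,Q)<\varepsilon$. In the group model take $\rho=1/2$, and split the mass $w_k$ equally among $\lceil nw_k/\ell_k\rceil$ labels. The numbers of partners of two given samples converge in law to independent draws from $M$, so $\mathrm{TV}(Q_\Psi,M)\to0$ in probability. By a union bound, all groups have size at most $\log n$ w.h.p. Hence $\Psi\in\mathcal D(Q,\varepsilon)$ w.h.p. ∎

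### A.5. Proof of Theorem 2.4

Put $x=\log n$. Fix $R'>R$ and $0<\zeta<1$ such that $b>c_\tau R'^a(1-\zeta)^{1-a}$. Take $u\in\mathcal U$ with $u\sim\gamma x^{-1/\tau}$. Let $J=\lceil\gamma^{-1}\log(2/u)\rceil$ and $v_k=ue^{(k-1)\gamma}$.

Work on the event of Lemma A.1(i). A pair linked at level $k$ has $|\psi_{ij}|=(1+o(1))v_k$, uniformly. An unlinked pair has $|\psi_{ij}|\le2u$, so such pairs contribute at most $R(2u)^{2-\tau}=o(x^{1-a})$ to each row's sum of squares. By Markov's inequality, the hold-out removes a fraction $o_{\mathbb P}(1)$ of $\sum_{i\ne j}\psi_{ij}^2$. Define

$$E=\Big\{d:\sum_kd_kv_k^\tau\le R'\Big\},\qquad g(d)=I\{d\in E\}\sum_kd_kv_k^2\ \le R'^a.$$

Then w.h.p. $\hat Q(E)=1$ and $\int g\,d\hat Q\ge(b-o(1))x^{1-a}$.

Moreover, $L\le R'u^{-\tau}=O(x^2)$ and $J=O(\sqrt x\log x)$, so $(L+1)^{J+1}=n^{o(1)}$. If the test accepts, (A.1) gives $M\in\mathcal M_J$ with

$$M(E^c)\le n^{-1+o(1)},\qquad \int g\,dM\ge(b-o(1))x^{1-a}. \tag{A.2}$$

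Consider the product Poisson components of $M$. Those that give $E^c$ probability above $n^{-1+\zeta}$ have total weight at most $n^{-\zeta+o(1)}$. They contribute $o(x^{1-a})$ to $\int g\,dM$.

To each other component apply Lemma A.2, with atoms at the points $v_k^\tau\le R'$. The remaining levels do not contribute to $g$. The mean of $g$ under that component is at most $(c_\tau+o(1))R'^a((1-\zeta)x)^{1-a}$. This contradicts (A.2). ∎

### A.6. Proof of Theorem 2.5

Let $u_*$ maximize $u^a/(e^u-1)$, and put $t=a/(a-1)$. Fix $\varepsilon>0$ with $b<(1-\varepsilon)c_\tau R^a$. Use the group model with $\lceil n/\lambda\rceil$ equally likely labels, where

$$\rho^\tau=\frac{Ru_*}{t\log n},\qquad\lambda=\frac{(1-\varepsilon)(t-1)\log n}{e^{u_*}-1}.$$

The number $d_i$ of partners of sample $i$ is binomial with mean at most $\lambda$. Chernoff's bound gives

$$\mathbb P(\rho^\tau d_i>R)\le\exp\{-u_*R\rho^{-\tau}+\lambda(e^{u_*}-1)\}=n^{-1-\varepsilon(t-1)}.$$

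So the row condition holds w.h.p. The indicators $I\{g_i=g_j\}$ are pairwise independent, and Chebyshev's inequality gives $B_n-1=(1+o_{\mathbb P}(1))\rho^2\lambda$. Since $\rho^2\lambda=(1-\varepsilon)c_\tau R^a(\log n)^{1-a}$, we have $\Psi\in\mathcal F_\tau(R,b)$ w.h.p. ∎

## B. Proof of the results in Section 3

### B.1. Proof of Theorem 3.1

By Markov's inequality, w.h.p. at least $n^\beta/2$ of the pairs with $|\psi_{ij}|\ge\delta\sqrt{A_p\log n/p}$ avoid $H$. Condition on such an $H$, and let all indices range over its complement.

Put $p_*=p/A_p\asymp p$ and $r=\delta^2/2$. For $q\in(1,2)$ to be chosen, take $J=1$ and $u\in\mathcal U$ such that $t:=u\sqrt{p_*}\sim\sqrt{2q\log n}$. Define

$$\pi_0=\mathbb P(|N(0,1)|\ge t),\qquad\pi_{ij}=\mathbb P\big(|N(\sqrt{p_*}\psi_{ij},1)|\ge t\big)\ge\pi_0,$$

$$\lambda_0=(1-\gamma)n_1\pi_0,\qquad \sigma_j=\frac{(1-\gamma)^j}{n_1}\sum_{i,l_1,\dots,l_j\ \mathrm{distinct}}\ \prod_{k=1}^j(\pi_{il_k}-\pi_0).$$

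Thus $\sigma_0=1$, and $\sigma_j=0$ for $j>s$. Let $\Lambda=\max(\lambda_0,\sigma_1,\sigma_2^{1/2},\dots,\sigma_s^{1/s})\le s$. Normal tail estimates give

$$\lambda_0=n^{1-q+o(1)},\qquad\sigma_1\ge n^{\beta-1-(\sqrt q-\sqrt r)_+^2+o(1)}. \tag{B.1}$$

Fix an integer $K>s+1$ with $n\lambda_0^{K-s}\to0$, and write $m_k=\sum_d(d)_k\hat Q(d)$. The next lemma is proved in Appendix C.

**Lemma B.1.** *W.h.p., $L<K$ and*
$$m_k=\sum_{j=0}^k\binom kj\sigma_j\lambda_0^{k-j}+O(\eta\Lambda^{k/2}),\qquad 0\le k\le K.$$

Work on this event and suppose that the test accepts. By (A.1), some $M\in\mathcal M_1$ satisfies

$$\Big|\sqrt{\hat Q(d)}-\sqrt{M(d)}\Big|\le\eta\quad\text{for all }d. \tag{B.2}$$

The numbers $d!\,M(d)$ are the moments of a measure on $[0,\infty)$ of mass at most one. We derive a contradiction in two cases, which together cover the theorem.

*Case 1: $\sqrt r>\sqrt{2-\theta}-\sqrt{\beta-\theta}$.* Take $q=2-\theta$. By (B.1), $\lambda_0=n^{-1/(s+1)+o(1)}$ and $\sigma_1\ge n^{-1/(s+1)+c}$. Hence $\lambda_0=o(\Lambda)$ and $\eta=o(\Lambda^{(s+1)/2})$. Choose $j\in[s]$ with $\sigma_j=\Lambda^j$. Lemma B.1 gives $m_j\ge\Lambda^j/2$ and $m_{s+1}=o(\Lambda^{s+1})$.

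Since $(d)_j\le(d)_{s+1}$ for $d>s$, we have $\sum_{d=j}^s(d)_j\hat Q(d)\ge m_j-m_{s+1}$. So $\hat Q(d)\ge c\Lambda^d$ for some $j\le d\le s$. By (B.2), $M(d)\ge c\Lambda^d$ and $M(s+1)=o(\Lambda^{s+1})$. This violates Hölder's inequality
$$d!\,M(d)\le\{(s+1)!\,M(s+1)\}^{d/(s+1)}.$$

*Case 2: $s=1$, $\beta>7/8$ and $r>5/4-\beta$.* Decreasing $\delta$ enlarges the class, so we may assume $r<3/8$. Take $q=4r\in(1,3/2)$. By (B.1), both $\sigma_1$ and $\sigma_1^2/\lambda_0$ are at least $n^{-1/2+c}$. Hence $\eta=o(\Lambda)$ and $\eta\Lambda=o(\sigma_1^2)$.

Insert Lemma B.1 into the finite sum $d!\,\hat Q(d)=\sum_i(-1)^im_{d+i}/i!$. Completing the exponential series costs $O(\lambda_0^K)=o(1/n)$. For $d=0,1,2$ we obtain

$$d!\,\hat Q(d)=e^{-\lambda_0}\{(1-\sigma_1)\lambda_0^d+d\sigma_1\lambda_0^{d-1}\}+O(\eta\Lambda^{d/2}).$$

The right side is $O(\Lambda^d)$, so by (B.2) the same expansion holds for $M$. Therefore
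$$M(1)^2-2M(0)M(2)=e^{-2\lambda_0}\sigma_1^2+O(\eta\Lambda)>0,$$
which violates the Cauchy–Schwarz inequality. ∎

### B.2. Proof of Theorem 3.2

We build an i.i.d. population whose correlation graph is an Erdős–Rényi graph with a few added triangles. We then show that, in the presence of noise, this graph can be replaced by one of maximum degree $s$.

The comparison is made in an auxiliary experiment. For a graph $G$ on $[N]$, let $Y(G)$ have entries $Y_{ij}\sim N(\kappa G_{ij},1)$, $i<j$, which are independent given $G$. Let $\mathbb G(N,\epsilon)$ be the Erdős–Rényi graph and $\phi_z$ the $N(z,1)$ density. Put

$$\bar\phi=(1-\epsilon)\phi_0+\epsilon\phi_\kappa,\qquad\chi=\int\frac{\phi_\kappa^2}{\bar\phi},\qquad\lambda=N\epsilon,\qquad x=N\epsilon^2\chi.$$

Note that $1\le\chi\le1/\epsilon$, so $x\le\lambda$. The following lemmas are proved in Appendix C.

**Lemma B.2.** *Let $\rho=\delta\sqrt{\log n/p}$ and $\kappa=\delta'\sqrt{\log n}$ with $\delta'>\delta$, and let $N\le2n/(\log n)^7$. There is a Markov kernel, not depending on $G$, that maps $Y(G)$ to within $o(1)$ in TV of the $p\times N$ matrix $\mathbf Z(I+\rho G)^{1/2}$. This holds uniformly over graphs $G$ of maximum degree at most $\log n$.*

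**Lemma B.3.** *Suppose $\lambda\to0$ and $N\lambda\to\infty$. Let $s_1,\dots,s_N\in[s]$ satisfy $\sum_ix^{s_i+1}\to0$. Then there is a random graph $G^*$ on $[N]$ such that each vertex $i$ has degree at most $s_i$, there are w.h.p. at least $N\lambda/4$ edges, and*
$$\mathrm{TV}\big(Y(G^*),Y(\mathbb G(N,\epsilon))\big)\to0.$$

*Step 1: the population.* We may take $\mu=0$. By (3.1), there are $v\in(0,1]$, $\beta'\in(\beta,1)$ and $\delta'>\delta$ with

$$v(1+v)\delta'^2/2<v(2-\beta')-(\beta'-\theta). \tag{B.3}$$

Define $\rho$ and $\kappa$ as in Lemma B.2. Put $\pi=2\rho n^{\beta'-2}$ and $K=\lfloor1/(2\rho\pi)\rfloor$.

Each sample is *active* with probability $(\log n)^{-7}$. An active sample $i$ carries a set $S_i\subset[K]$ of features, which contains each feature with probability $\pi$. All these choices are independent. An inactive sample has $S_i=\emptyset$. With independent $N(0,I_p)$ vectors $F_f$ and $W_i$, set

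$$X_i=\sqrt\rho\sum_{f\in S_i}F_f+\sqrt{(1-\rho|S_i|)_+}\ W_i.$$

Given the $F_f$, the samples are i.i.d. So every test in $\mathcal T_\alpha$ rejects with probability at most $\alpha$.

By Chernoff's bound, $\max_i\rho|S_i|\le1$ with probability at least $1-ne^{-1/(6\rho)}\to1$. Given such sets, the samples follow (1.2) with $\psi_{ij}=\rho|S_i\cap S_j|$ for $i\ne j$.

Condition on the active set and call it $[N]$. W.h.p. $N$ is within a factor 2 of $n/(\log n)^7$, and we assume this. Then $N\rho^2\to0$ by (C2). The inactive samples are independent noise in every model below.

*Step 2: the correlation graph.* This is a random intersection graph; compare Fill, Scheinerman and Singer-Cohen (2000). A binomial law is within its success probability, in TV, of the Poisson law with the same mean (Barbour and Hall, 1984). Apply this to the number of features with at least two carriers. At a cost $(N\pi)^2\to0$, we may assume that each $B\subset[N]$ with $|B|\ge2$ is the carrier set of an independent Poisson number of features, with mean $K\pi^{|B|}(1-\pi)^{N-|B|}$.

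The pairs then form $\mathbb G(N,\epsilon)$ with $\epsilon\sim n^{\beta'-2}$. Thus $\lambda\to0$, and w.h.p. no pair is repeated. The expected number of carrier sets of size at least $k$ is at most $K(N\pi)^k$, which is $O(N\lambda(\rho\lambda)^{k-2})$. This is $o(1)$ for $k=4$ and $o(\sqrt N)$ for $k=3$. So w.h.p. no set has size above three, the triples are disjoint, and no triple contains one of the pairs.

Up to $o(1)$ in TV, the off-diagonal array $(|S_i\cap S_j|)$ is therefore a graph $G_0$ of the following form. It is the union of $\mathbb G(N,\epsilon)$ and an independent family of $T$ uniformly placed disjoint triangles, where

$$T\le\sqrt N,\qquad\mathbb ET\le CN\lambda^2\rho. \tag{B.4}$$

Since $\bar\phi\ge\frac12\phi_0^v(\epsilon\phi_\kappa)^{1-v}$, we have $x\le2N\epsilon^{1+v}e^{v(1+v)\kappa^2/2}$. By (B.3), this is at most $n^{\theta-1-c}$. As $\theta-1=-1/(s+1)$,

$$Nx^{s+1}\to0. \tag{B.5}$$

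*Step 3: bounding the degrees.* We construct a random graph $G_1$ of maximum degree at most $s$, with w.h.p. at least $cN\lambda\ge n^\beta$ edges, such that $\mathrm{TV}(Y(G_0),Y(G_1))\to0$.

First let $s\ge3$. Condition on the triangles. Put $s_i=s-2$ on their vertices and $s_i=s$ elsewhere. Since $s-1\ge(s+1)/2$,
$$\sum_ix^{s_i+1}\le Nx^{s+1}+3\sqrt{Nx^{s+1}}\to0.$$
Let $G_1$ be the union of the triangles and the graph $G^*$ of Lemma B.3. Adding a known triangle amounts to replacing three coordinates of $Y$ by fresh $N(\kappa,1)$ variables, which cannot increase TV. This proves the claim for $s\ge3$.

Now let $s\in\{1,2\}$. We first modify the triangles. If $s=1$, we omit them. If $s=2$, we isolate them by deleting every edge of $\mathbb G(N,\epsilon)$ that meets them. We claim that this changes the law of $Y$ by $o(1)$.

Suppose $\lambda^2\le x$. The modification changes the graph with probability at most $C\lambda^{s-1}\mathbb ET\le C\sqrt N\rho\sqrt{Nx^{s+1}}\to0$.

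Suppose $\lambda^2>x$. Modify the triangles one at a time. At each step, condition on the positions of all the other triples. The current triple $B$ is then uniform among the triples of a set of at least $N/2$ vertices. As the reference law for $Y$, take the product law in which the current triangle is absent and its vertices are not isolated.

Let $\partial B$ be the set of pairs joining $B$ to an outside vertex that is not in an already isolated triangle. Put

$$R_B=\prod_{e\subset B}\frac{\phi_\kappa}{\bar\phi}(Y_e),\qquad R^0_B=\prod_{e\in\partial B}\frac{\phi_0}{\bar\phi}(Y_e).$$

The densities before and after the step differ by the average over $B$ of $\Delta_B$. Here $\Delta_B=R_B-1$ if $s=1$, and $\Delta_B=R_B(1-R_B^0)$ if $s=2$. Direct calculation gives

$$\int\frac{\phi_0\phi_\kappa}{\bar\phi}=\frac{1-\epsilon\chi}{1-\epsilon}\le1,\qquad \chi_0:=\int\frac{\phi_0^2}{\bar\phi}=1+\frac{\epsilon^2(\chi-1)}{(1-\epsilon)^2}\le1+\frac{2x}N.$$

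By independence of the coordinates, $\mathbb E\Delta_B\Delta_{B'}$ takes the following values or upper bounds.

| Shared vertices | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $s=1$ | $0$ | $0$ | $\chi-1$ | $\chi^3-1$ |
| $s=2$ | $\chi_0^9-1$ | $4\chi_0^{3N}$ | $4\chi\chi_0^{3N}$ | $\chi^3(\chi_0^{3N}-1)$ |

Two independent triples share $j$ vertices with probability $O(N^{-j})$. Also $\chi/N=x/\lambda^2<1$. By the Cauchy–Schwarz inequality, one step changes the law by at most

$$C\Big(\frac1N+\frac{\chi}{N^2}+\frac{\chi^3x^{s-1}}{N^3}\Big)^{1/2}\le C\Big(\frac1{\sqrt N}+\frac{x^{(s+1)/2}}{\lambda^2}\Big).$$

By (B.4) and (B.5), all steps together cost at most $C\sqrt N\rho\,(1+\sqrt{Nx^{s+1}})\to0$. This proves the claim about the modification.

After the modification, what remains is an Erdős–Rényi graph on $N$ vertices if $s=1$. If $s=2$, it is an Erdős–Rényi graph on $N-3T$ vertices together with isolated triangles. Applying Lemma B.3 to the Erdős–Rényi part, with all $s_i=s$, gives $G_1$.

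*Step 4: conclusion.* Both $G_0$ and $G_1$ have maximum degree at most $\log n$ w.h.p. By Lemma B.2, the data of Step 1 are within $o(1)$ in TV of data from (1.2) with $\Psi=I+\rho G_1$, extended by the identity to the inactive samples. This matrix lies in $\mathcal S(s,\beta,\delta)$ w.h.p. Every test in $\mathcal T_\alpha$ has average power at most $\alpha+o(1)$ against it, and the theorem follows. ∎

## C. Proof of technical lemmas

### C.1. Proof of Lemma A.1

For fixed $y,z\in\mathbb R^n$, the variable $y'Uz$ is a quadratic form in $\mathbf Z$ with mean $y'\Psi z$. Put $\sigma=(y'\Psi y\cdot z'\Psi z)^{1/2}$. By (C1), the matrix of this form has Frobenius norm at most $C\sigma/\sqrt p$ and operator norm at most $C\sigma/p$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) and (C2) give

$$\mathbb P\big(|y'(U-\Psi)z|>\sigma(\log n)/\sqrt p\big)\le2e^{-c(\log n)^2}. \tag{C.1}$$

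Let $e_i$ be the coordinate vectors and $\bar e=n_0^{-1}\sum_{k\in H}e_k$. Put $\bar u=n_0^{-1}\sum_{k\in H}U_{kk}$ and $\omega=(n_0\bar e'U\bar e-\bar u)/(n_0-1)$. Thus $\omega$ is the average off-diagonal entry of $U$ on $H$. Expanding the definition of $T_{ij}$ gives

$$T_{ij}=\frac{U_{ij}-e_i'U\bar e-e_j'U\bar e+\omega}{\bar u-\omega}.$$

Apply (C.1) to all pairs from $\{e_1,\dots,e_n,\bar e\}$. Then w.h.p. $|\bar u-1|\le\eta$ and $|U_{ij}-\psi_{ij}|\le\eta$.

In case (i), the Cauchy–Schwarz inequality bounds $|e_i'\Psi\bar e|$ and $\bar e'\Psi\bar e$ by $n^{1/8}/\sqrt{n_0}$. The total error is therefore at most $n^{-3/8+o(1)}$.

In case (ii), $\bar e'\Psi\bar e\le2/n_0$. The means of $\omega$ and of $e_i'U\bar e$, for $i\notin H$, are $O(\log n/(n_0\sqrt p))$. So these variables are $O(\eta/\sqrt p)$. Since also $\sqrt p|U_{ij}|\le2\log n$, the claim follows. ∎

### C.2. Proof of Lemma A.2

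Multiply the points by $x/R$, and write the resulting intensity as $x\omega_x$. The new sum satisfies $\mathbb P(S>x)\le e^{-x}$. We must show that $\limsup\int y^a\,d\omega_x\le c_\tau$ along any sequence with $x\to\infty$.

For $0<y\le x$, let $k=\lceil x/y\rceil\le2x/y$ and $\ell=x\,\omega_x((y,\infty))$. Then $\mathbb P(\mathrm{Poisson}(\ell)\ge k)\le e^{-x}<1/2$. This forces $\ell<k$, and hence $(\ell/(ek))^k\le e^{-\ell}\ell^k/k!\le e^{-x}$. It follows that

$$\omega_x((y,\infty))\le2e\,y^{-1}e^{-y/2}.$$

Because $a>1$, the part of $\int y^a\,d\omega_x$ outside $[\varepsilon,1/\varepsilon]$ tends to zero with $\varepsilon$, uniformly in $x$. Discarding points only decreases $S$. We may therefore restrict $\omega_x$ to this interval and assume that it converges weakly to some $\omega\ne0$.

Now $x^{-1}\log\mathbb Ee^{tS}\to\Gamma(t):=\int(e^{ty}-1)\,d\omega$, which is finite and differentiable on $\mathbb R$. Let $\Gamma^*(z)=\sup_t\{tz-\Gamma(t)\}$. The Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) gives
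$$\liminf x^{-1}\log\mathbb P(S>x)\ge-\inf_{z>1}\Gamma^*(z).$$
Thus $\Gamma^*(z)\ge1$ for every $z>1$. Since $\Gamma^*(\Gamma'(0))=0$, we have $\Gamma'(0)\le1$. So the supremum defining $\Gamma^*(z)$ is attained at some $t>0$, where $\Gamma(t)\le tz-1$. Therefore

$$\int y^a\,d\omega\le\frac{\Gamma(t)}{t^a}\max_{u>0}\frac{u^a}{e^u-1}\le\max_{t>0}\frac{tz-1}{t^a}\ \max_{u>0}\frac{u^a}{e^u-1}=z^ac_\tau.$$

Let $z\downarrow1$. ∎

### C.3. Proof of Lemma B.1

We first show that, uniformly over sets $E$ of at most $2K$ pairs and over $|t'-t|\le\eta$,

$$\mathbb P\big(\sqrt{p_*}|U_e|\ge t'\text{ for all }e\in E\big)=(1+O(\eta))\prod_{e\in E}\pi_e. \tag{C.2}$$

Let $\Psi_E$ be the submatrix of $\Psi$ on the vertices of $E$. Write the corresponding centered samples as $\Xi\Psi_E^{1/2}$, where $\Xi$ has independent $N(0,\Sigma)$ columns $\xi_j$. Let $V=\Xi'\Xi/\operatorname{tr}\Sigma$ and $V^{(2)}=\Xi'\Sigma\Xi/\operatorname{tr}\Sigma^2$.

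As in (C.1), outside an event of probability $Ce^{-c(\log n)^2}$, the matrices $V$, $V^{(2)}$ and $\Psi_E$ are all $I+O((\log n)/\sqrt p)$. Then $U_e=\psi_e+V_e+O((\log n)^2/p)$.

Given $\xi_1,\dots,\xi_{j-1}$, the vector $(\sqrt{p_*}V_{ij})_{i<j}$ is centered normal, with covariance a leading block of $V^{(2)}$. Standardizing these vectors one after another produces independent standard normal variables $g_e$. Outside an event of the same order of probability,
$$\sqrt{p_*}U_e=\sqrt{p_*}\psi_e+g_e+O((\log n)^2/\sqrt p).$$
The logarithmic derivative of $t\mapsto\mathbb P(|N(z,1)|\ge t)$ is $O(1+t)$, uniformly in $z$. The exceptional probability is negligible because $\pi_e\ge n^{-2}$. This proves (C.2).

For $1\le k\le K$, let $N_k(t')$ count the ordered stars $(i;l_1,\dots,l_k)$ whose pairs all satisfy $\sqrt{p_*}|U_e|\ge t'$. Write $\pi_e=\pi_0+(\pi_e-\pi_0)$ in (C.2) and expand. This gives

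$$\frac{(1-\gamma)^k}{n_1}\mathbb EN_k(t')=(1+O(\eta))\sum_{j=0}^k\binom kj\sigma_j\lambda_0^{k-j}=O(\Lambda^k).$$

Two stars are independent unless a vertex of one equals, or is correlated with, a vertex of the other. Fix a star $E$. Every star $E'$ of this kind contains a vertex from a set of bounded size. The row sums of $(\pi_{ij})$ are bounded, and they stay bounded when the entries in $E$ are replaced by one. Hence $\sum_{E'}\prod_{e\in E'\setminus E}\pi_e\le C$. By (C.2), $\operatorname{Var}N_k(t')\le C\,\mathbb EN_k(t')\le Cn\Lambda^k$.

By Lemma A.1(ii), w.h.p.
$$N_k(t+\eta)\le n_1(1-\gamma)^{-k}m_k\le N_k(t-\eta).$$
Chebyshev's inequality now gives the stated expansion. Finally, $\mathbb EN_K(t-\eta)\le Cn\lambda_0^{K-s}\to0$, so $L<K$ w.h.p. ∎

### C.4. Proof of Lemma B.2

Reductions from mean models to covariance models are used by Brennan and Bresler (2019). Here a sequential construction suffices.

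Having built $W=(X_1,\dots,X_{j-1})$, stop if $\|W\|>\kappa/\rho$. Otherwise draw a fresh $Z_j\sim N(0,I_p)$ and put

$$X_j=\frac\rho\kappa\,W\,(Y_{ij})_{i<j}+\Big(I-\frac{\rho^2}{\kappa^2}WW'\Big)^{1/2}Z_j.$$

Given the past, $X_j\sim N(\rho\sum_{i<j}G_{ij}X_i,I_p)$. Let $G^+$ be the strictly upper triangular part of $G$. Until it stops, the construction can be coupled exactly with $\mathbf Z(I-\rho G^+)^{-1}$.

Since $\|G^+\|\le\log n$ and $N/p\to0$, this matrix has norm at most $(1+o_{\mathbb P}(1))\sqrt p$. As $\kappa/\rho=(\delta'/\delta)\sqrt p$, w.h.p. the construction never stops.

The rows of $\mathbf Z(I-\rho G^+)^{-1}$ are independent with precision matrix $\Omega=(I-\rho G^+)(I-\rho G^+)'$. The terms linear in $\rho$ cancel in $\Omega(I+\rho G)$, so $\|\Omega(I+\rho G)-I\|\le3\rho^2(\log n)^2$. The Kullback–Leibler divergence between the two matrix normal laws is therefore at most
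$$CpN\rho^4(\log n)^4\le CN(\log n)^6/p\to0.$$
Pinsker's inequality completes the proof. ∎

### C.5. Proof of Lemma B.3

We reweight $\mathbb G(N,\epsilon)$ at every vertex, using a bounded law that matches the first Poisson moments. Moment matching is standard for independent coordinates; see, for example, Wu and Yang (2016). Here the degrees are dependent, and we decouple them by a Gaussian integral.

*The weights.* For $k\in[s]$, let
$$w_k(d)=e^\lambda\sum_{i=0}^{k-d}\frac{(-\lambda)^i}{i!}\quad\text{for } d\le k,\qquad w_k(d)=0\quad\text{for } d>k.$$
For small $\lambda$ we have $1/2\le w_k(d)\le e^\lambda$ when $d\le k$, and $w_k(0)\le1+\lambda^2$. The binomial theorem gives

$$\sum_dw_k(d)\frac{e^{-\ell}\ell^d}{d!}=V_k(\ell-\lambda),\qquad V_k(y):=e^{-y}\sum_{i=0}^k\frac{y^i}{i!},\qquad V_k'(y)=-\frac{e^{-y}y^k}{k!}.$$

Let $G=\mathbb G(N,\epsilon)$ and $f(G)=\prod_iw_{s_i}(\deg i)$. Let $G^*$ have density $f/\mathbb Ef(G)$ with respect to the law of $G$. Its degrees obey the required bounds.

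Let $G,G'$ be conditionally independent copies given $Y=Y(G)$. The likelihood ratio of $Y(G^*)$ to $Y(G)$ has second moment

$$\mathbb E[f(G)f(G')]\big/(\mathbb Ef(G))^2. \tag{C.3}$$

It suffices to bound this by $1+o(1)$. The pairs $(G_e,G'_e)$ are independent over $e$, with probabilities $p_{11}=x/N$, $p_{10}=p_{01}=\epsilon-x/N$ and $p_{00}\ge1-2\epsilon$.

*Decoupling the degrees.* A Poisson multigraph of intensity $\nu$ has $\mathrm{Poisson}(\nu/N)$ edges on each pair and $\mathrm{Poisson}(\nu/(2N))$ loops at each vertex. A loop adds two to the degree. With $\xi\sim N(0,1)$ and $\ell=\nu+\sqrt{\nu/N}\,\xi$, its degrees $d_i$ satisfy

$$\mathbb E\prod_iz_i^{d_i}=\exp\Big\{\frac\nu{2N}\Big(\Big(\sum_iz_i\Big)^2-N^2\Big)\Big\}=\mathbb E\prod_ie^{\ell(z_i-1)}.$$

Comparing coefficients gives

$$\mathbb P(d_i=k_i\text{ for all }i)=\mathbb E\prod_i\frac{e^{-\ell}\ell^{k_i}}{k_i!}. \tag{C.4}$$

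This identity is exact, although $\ell$ may be negative.

*The numerator of (C.3).* Superpose three independent Poisson multigraphs with intensities $\nu_0=Np_{11}/p_{00}$ and $\nu_1=\nu_2=Np_{10}/p_{00}$. With probability $1-O(\lambda)$ there is no loop or multiple edge. Given this event, the edges of types $\{0,1\}$ and of types $\{0,2\}$ have the joint law of $(G,G')$. Since $f\ge0$, (C.4) yields

$$\mathbb E[f(G)f(G')]\le(1+o(1))\,\mathbb E\prod_iH_{s_i},$$

where $\ell_j=\nu_j+\sqrt{\nu_j/N}\,\xi_j$ for independent standard normal $\xi_0,\xi_1,\xi_2$, and

$$H_k=\sum_{d_0,d_1,d_2}w_k(d_0+d_1)\,w_k(d_0+d_2)\prod_{j=0}^2\frac{e^{-\ell_j}\ell_j^{d_j}}{d_j!}.$$

Put $y_j=\ell_0+\ell_j-\lambda$ for $j=1,2$. Then

$$H_k=\sum_{m\ge0}\frac{\ell_0^m}{m!}V_k^{(m)}(y_1)V_k^{(m)}(y_2).$$

To check this, replace the two copies of $w_k(d)$ by $z^d$ and $\tilde z^d$. Both sides become
$$\exp\{\ell_0(z-1)(\tilde z-1)+(\ell_0+\ell_1)(z-1)+(\ell_0+\ell_2)(\tilde z-1)\},$$
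and the identity follows by comparing coefficients.

The formula for $V_k'$, with $k\ge1$, gives three bounds:

- $|V_k(y)-1|\le Cy^2e^{C|y|}$;
- $|V_k^{(m)}(y)|\le C|y|e^{C|y|}$ for $1\le m\le k$;
- $|V_k^{(m)}(y)|\le2^me^{2|y|}$ for all $m$.

With $y=\max(|y_1|,|y_2|)$, it follows that
$$|H_k-1|\le C(y^2+|\ell_0|^{k+1})e^{C(y+|\ell_0|)}.$$

Let $\xi_*=1+\max_j|\xi_j|$ and $\zeta=\xi_*\sqrt{\lambda/N}$. We have $\nu_0\le2x$ and $\nu_0+\nu_1-\lambda=O(\lambda^2/N)$. Hence $y\le C\zeta$ and $|\ell_0|\le2x+C\zeta$. Treating $\zeta\le1$ and $\zeta>1$ separately, we obtain $|H_k-1|\le\exp\{C(x^{k+1}+\zeta^2)\}-1$. Therefore

$$\mathbb E\Big|\prod_iH_{s_i}-1\Big|\le\mathbb E\exp\Big\{C\sum_ix^{s_i+1}+C\lambda\xi_*^2\Big\}-1\to0.$$

*The denominator of (C.3).* Take one Poisson multigraph $\tilde G$ of intensity $\lambda/(1-\epsilon)$. Given that it is simple, it has the law of $G$. By (C.4) and the bound on $V_k-1$, we have $\mathbb Ef(\tilde G)=\mathbb E\prod_iV_{s_i}(\ell-\lambda)\to1$.

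Adding a loop or a double edge multiplies $f$ by at most 16. For $W\sim\mathrm{Poisson}(z)$ one has $\mathbb E[(W)_jg(W)]=z^j\,\mathbb Eg(W+j)$. Applying this to loops and to double edges shows that non-simple multigraphs contribute $O(\lambda)\,\mathbb Ef(\tilde G)$. Hence $\mathbb Ef(G)\ge1-o(1)$, and (C.3) tends to one.

*The number of edges.* The graph $G$ has fewer than $N\lambda/4$ edges with probability at most $e^{-cN\lambda}$. On that event at most $N\lambda/2$ vertices have positive degree, so $f\le e^{2N\lambda^2}$. Since $\lambda\to0$ and $N\lambda\to\infty$, the event has vanishing probability for $G^*$. ∎
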